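# A Sphere Is Worth One Dimension: Planar Rigidity and the Universality of Spherical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for molecules scale to large systems because they pass messages only between nearby atoms. The spherical networks from which GemNet was derived, however, rely on a universality argument that needs all atom pairs. In this work we determine on which graphs these networks are universal. Although the atoms lie in space, the answer is given by rigidity in the plane. Spherical networks on a connected graph are universal near generic configurations if and only if the graph, viewed as a planar linkage, has at most two internal degrees of freedom. On every other graph, networks of all depths satisfy a common linear differential equation and are universal on no open set. We then show that global rigidity of planar projections gives universality on compact sets. This yields sharp cutoff thresholds of two bond lengths for local and three for global universality. Finally, two zonal convolutions restore global universality on every connected graph, whereas one does not.

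## 1 Introduction

Directional information is central to accurate molecular models. Gasteiger, Becker and Günnemann [1] proposed to store it in functions on the sphere $S^2$, which are cheaper than general representations of $\mathrm{SO}(3)$. They argue that their *spherical networks* are equivalent to tensor field networks (TFNs) [2], and hence universal by a theorem of Dym and Maron [3]. That theorem concerns complete graphs, so the argument needs an infinite cutoff [4]. Practical models use a cutoff of a few bond lengths. On which graphs do spherical representations suffice?

In this work we answer this question. A spherical layer processes each direction $r$ separately. Along an edge it sees the length and the change in height along $r$. It therefore also sees the length of the edge's projection onto the plane $r^\perp$, and what remains to be determined is a *planar* framework. We show that integrating over $r$ makes up for exactly two degrees of freedom of this framework. We then pass from small neighborhoods to compact sets, and measure the effect of the zonal convolutions that [1] adds on the way from spherical networks to GemNet. Our contributions are:

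- An **exact characterization** of the graphs on which spherical networks are locally universal, for invariant predictions and for direct force predictions.
- A sufficient condition for global universality, and **sharp cutoff thresholds** of two and three bond lengths.
- The **exact number of zonal convolutions** needed to cover all connected graphs: one locally and two globally.

## 2 Related work

**Complete graphs.** With all pairwise interactions, TFNs are universal [3], and degree bounds for their completeness are known [5]. In this setting DimeNet and GemNet distinguish all non-congruent point clouds [6], and so does a recent architecture with only scalar and vector features [7]. These theorems do not apply to sparse graphs.

**Sparse graphs.** The closest work is by Sverdlov and Dym [8], who build on [9] and relate expressiveness to rigidity. They show that distance-based networks identify generic configurations exactly on graphs that are generically globally rigid in $\mathbb R^3$. Maximally expressive equivariant networks do so on all connected graphs. These are results on separation. We study approximation and find a level between the two, which separation does not detect.

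**Spherical signals.** Signals on the sphere also underlie Gaunt tensor products [10] and position-orientation networks [11]. Their pointwise products are known to omit the couplings with odd degree sum [12]. Our obstruction is a different one. It affects reflection-invariant targets and depends on the graph.

**Differential equations and Radon transforms.** Pacini et al. [13] use constant-coefficient differential operators to show that separation does not imply universality for shallow permutation-invariant networks. Our equation is an analogue of John's range condition [14], and we find it by counting operators, as in [15]. Our density lemma is a dual form of local injectivity for analytic Radon transforms [16, 17]. We prove the version we need by the classical methods of Holmgren and Ovsyannikov. Using heights as atom identifiers is similar to random node initialization [18].

## 3 Spherical networks on sparse graphs

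**Preliminaries.** We consider $n\ge4$ atoms of one type at distinct positions $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$. An *input* is a pair $(G,X)$, where $G$ is a connected graph on the atoms with edge set $E$. We write $\ell_{ab}=\|x_b-x_a\|^2$, and $x_e=x_b-x_a$ for an arbitrarily oriented edge $e=ab$. We denote the uniform probability measure on $S^2$ by $\sigma$, and set $\mathbb R^n_0=\{\xi\in\mathbb R^n:\sum_a\xi_a=0\}$.

*Invariant* refers to translations, rotations and reflections, since spherical networks cannot distinguish mirror images. A *target* on a compact set $K$ of inputs is a continuous map $f:K\to\mathbb R^n$ such that $f_a(G,X)=f_{a'}(G',X')$ whenever a relabeling and an isometry take $(G,X,a)$ to $(G',X',a')$. A model is *universal on $K$* if it approximates every target uniformly. All proofs are in the appendices.

**Spherical networks.** Starting from $H_a\equiv1$, the spherical layer of [1] computes

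$$\tilde H_a(r)=\theta H_a(r)+\sum_{b\in\mathcal N_a}F(x_b-x_a,r)\,H_b(r),\qquad r\in S^2. \tag{1}$$

Its filter $F(x,r)=\sum_{l,m}R^{(l)}(\|x\|)\,\Re[Y_m^{(l)*}(\hat x)Y_m^{(l)}(r)]$ is a finite sum with polynomial radial parts. By the addition theorem, it is an arbitrary polynomial in $\|x\|$ and $\hat x\cdot r$. Adding a zonal convolution with a polynomial filter $F_2$, as in [1, Sec. 4], gives the layer

$$\tilde H_a(r)=\theta H_a(r)+\int F_2(r\cdot r')\sum_{b\in\mathcal N_a}F(x_b-x_a,r')\,H_b(r')\,d\sigma(r'). \tag{2}$$

A stack of layers outputs $\int H_a\,d\sigma$ at atom $a$. Let $\mathcal F_k$ be the linear span of all stacks with at most $k$ layers of type (2). Depth and degree are unrestricted. Thus $\mathcal F_0$ is the class of spherical networks of [1].

**Lengths and heights.** Let $\mathcal P_k(G)$ be the space of functions

$$X\mapsto\int g\Big((\ell_e)_{e\in E},\ (r_i\cdot x_e)_{e\in E,\,0\le i\le k},\ (r_{i-1}\cdot r_i)_{1\le i\le k}\Big)\,d\sigma(r_0)\cdots d\sigma(r_k), \tag{3}$$

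where $g$ is continuous for $\ell_e>0$. Locally, this space describes the model exactly (see App. A).

**Lemma 1.**

1. *On a fixed graph $G$, every output of a network in $\mathcal F_k$ lies in $\mathcal P_k(G)$.*
2. *If the edges of $(G,X_0)$ have distinct lengths, then on a neighborhood of $X_0$ every tuple in $\mathcal P_k(G)^n$ is a uniform limit of networks in $\mathcal F_k$.*

We will repeatedly use the identity

$$\int(r\cdot v)^j\,d\sigma(r)=\begin{cases}\|v\|^j/(j+1)&j\text{ even},\\0&j\text{ odd}.\end{cases} \tag{4}$$

Since $G$ is connected, $X\xi$ is a linear combination of edge vectors for every $\xi\in\mathbb R^n_0$. Hence $\mathcal P_k(G)$ contains all polynomials in the $\ell_e$ and $\|X\xi_0\|^2,\dots,\|X\xi_k\|^2$, for any $\xi_0,\dots,\xi_k\in\mathbb R^n_0$. In particular, $\mathcal P_0(G)$ contains every $\ell_{ab}$. Near a generic configuration, spherical networks therefore *separate* all shapes on every connected graph.

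## 4 Local universality and planar rigidity

**Planar degrees of freedom.** Place the vertices of $G$ generically in the plane, and let $\operatorname{rk}(G)$ be the rank of the Jacobian of the squared edge lengths. This linkage has

$$\delta(G)=2n-3-\operatorname{rk}(G)$$

internal degrees of freedom. By the theorem of Pollaczek-Geiringer and Laman [19, 20], $\operatorname{rk}(G)$ is the largest size of a subset of $E$ in which any $j\ge2$ vertices span at most $2j-3$ edges. Our main result is that this purely combinatorial number decides universality (see Apps. B and C).

**Theorem 1.** *Let $G$ be a connected graph on $n\ge4$ vertices.*

1. *If $\delta(G)\le2$, then every configuration outside a proper algebraic subset has a compact neighborhood $\mathcal U$ such that $\mathcal F_0$ is universal on $\{G\}\times\mathcal U$.*
2. *If $\delta(G)\ge3$, then no configuration has such a neighborhood. More precisely, there is a polynomial $f^*$, invariant under isometries and permutations and depending only on $n$, that is not a uniform limit of functions in $\mathcal P_0(G)$ on any nonempty open set.*

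Part 2 concerns all of $\mathcal P_0(G)$. It therefore remains true with several channels, pointwise nonlinearities or unique atom identifiers, as long as directions are combined only by the final linear pooling.

**Examples.** A tree has $\delta=n-2$ and a cycle has $\delta=n-3$. Spherical networks are thus locally universal on a chain of four atoms and on a ring of five, but not on a chain of five or a ring of six. The number of edges is not the criterion. Two large cliques joined by one edge have $\delta=2$. Subdividing this edge gives $\delta=3$ and destroys universality.

**Direct force predictions.** Following [21], GemNet obtains vector outputs in the form

$$h_a=\sum_{c\neq a}f_a^{(c)}\,(x_c-x_a). \tag{5}$$

The same dichotomy holds for these.

**Corollary 1.** *Consider (5) with $f^{(c)}\in\mathcal F_0$. If $\delta(G)\le2$, then near almost every configuration it approximates every continuous, translation-invariant, $\mathrm O(3)$-equivariant force field. If $\delta(G)\ge3$, then it does not approximate $-\nabla f^*$ on any nonempty open set.*

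## 5 From local to global universality

**Global rigidity.** A planar framework is *globally rigid* if every planar placement with the same edge lengths is congruent to it. This property of the projections lets us go beyond small neighborhoods (see App. D).

**Theorem 2.** *Let $K$ be a compact set of inputs. Suppose that for each $(G,X)\in K$, the projection of $(G,X)$ onto $r^\perp$ is globally rigid for a set of directions $r$ of positive measure. Then $\mathcal F_0$ is universal on $K$.*

Symmetric configurations and repeated edge lengths are allowed. A generic planar framework is globally rigid if its graph is 3-connected and has $\delta=0$ after the deletion of any edge. This includes all 6-connected graphs [22, 23]. For such graphs almost every $X$ satisfies the hypothesis, by Fubini's theorem.

**Cutoffs.** Fix a bond length $d$ and call two atoms *bonded* if their distance is at most $d$. A *molecule* is a configuration with a connected bond graph. It is *bent* if no two bonds at a common atom are parallel. We run the network on the graph of all pairs within a cutoff $c\ge d$, and consider targets that depend only on $X$ (see App. E).

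**Corollary 2.**

1. *If $c\ge2d$, then $\mathcal F_0$ is universal near almost every molecule. If $c<2d$, this fails on an open set of five-atom molecules.*
2. *If $c\ge3d$, then $\mathcal F_0$ is universal on every compact set of bent molecules. If $c<3d$, there is a compactly supported distribution of bent six-atom molecules, and a target with values $\pm1$, for which every network has mean squared error at least $1$.*

The last target asks whether the two ends of a chain twist in the same sense. Below three bond lengths, no spherical network predicts this better than the constant zero. GemNet's embedding cutoff of 5 Å is above the threshold for bonds of up to 1.66 Å.

## 6 The role of zonal convolutions

**Removing the obstruction.** The filter $F_2$ is introduced in [1] to relate different directional meshes. It turns out to increase expressiveness strictly, and a fixed number of such layers suffices for any number of atoms (see App. F).

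**Theorem 3.**

1. *For every connected graph, $\mathcal F_1$ is universal near almost every configuration.*
2. *$\mathcal F_2$ is universal on every compact set of inputs.*
3. *$\mathcal F_1$ is not universal on some compact set of inputs whose graph is the seven-vertex path.*

Part 2 needs neither genericity nor a lower bound on the cutoff beyond connectivity.

**Comparison with TFNs.** A product of spherical harmonics is a rescaled Clebsch–Gordan product, and a zonal convolution rescales each degree. A TFN with a separate weight for each coupling can therefore implement both (1) and (2). By Theorem 3 it is universal on every connected graph, also with linear pooling. On graphs with $\delta\ge3$, spherical networks are thus strictly less expressive than such TFNs, even for reflection-invariant targets on arbitrarily small open sets.

**Limitations.** Our results concern the theoretical model of [1], not the implemented GemNet architecture. The lower bounds use its linear pooling. A nonlinear readout after pooling restores local universality, since the networks separate shapes. We give no approximation rates and no bound on the size of $\mathcal U$. Theorem 2 is only a sufficient condition, and we leave an exact global characterization open. The example in Theorem 3.3 uses a prescribed graph rather than a cutoff graph.

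## 7 Conclusion

We characterized the graphs on which spherical networks are locally universal: they are the planar linkages with at most two degrees of freedom. Planar rigidity also yields sharp cutoff thresholds for molecules. Beyond these limits, additional depth does not help, whereas two zonal convolutions give universality on every connected graph.

## A Proof of Lemma 1

Unrolling the layers writes an output as a sum over walks of integrated products of filters. Each layer (2) introduces at most one new direction. This proves part 1.

For the converse, set $T=n(n-1)$. A *run* on $(G,X,a)$ consists of directions $r_0,\dots,r_k$ and a walk of length $(k+1)T$ starting at $a$. We split the walk into segments $0,\dots,k$ of length $T$. The *record* of the run lists the numbers $r_{i-1}\cdot r_i$ and, in order, the pairs $(\|v\|^2,r_i\cdot v)$ for the step vectors $v$ of each segment $i$.

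**Lemma A.** *For every continuous $g$ and every compact set of inputs, the map*

$$(Wg)_a(G,X)=\int\sum_{\text{walks from }a}g(\text{record})\,d\sigma(r_0)\cdots d\sigma(r_k)$$

*is a uniform limit of networks in $\mathcal F_k$.*

*Proof.* Use one layer with $\theta=0$ for each step, the last layer corresponding to the first step. Use type (2) for the first step of each segment $i\ge1$. This realizes every $g$ that is a monomial in the variables $\|v\|$, $r_i\cdot\hat v$ and $r_{i-1}\cdot r_i$. Edge lengths are bounded away from zero, so the Stone–Weierstrass theorem applies. ∎

A *tour* at $a$ is a closed walk of length $T$ from $a$ that uses every edge. One exists: traverse each edge once in each direction, and pad with steps back and forth.

Near $X_0$ the lengths of different edges lie in disjoint closed intervals. We can thus choose a continuous factor of $g$ that equals $1$ if the walk has the edge sequence of a fixed tour at $a$, repeated $k+1$ times, and $0$ otherwise. Only one walk has this edge sequence, because two distinct consecutive edges determine the vertex between them. Its record contains all arguments in (3). So $Wg$ can be any function in $\mathcal P_k(G)$ at atom $a$ and zero at the other atoms. Summing over $a$ proves part 2. ∎

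## B Proof of Theorem 1 and Corollary 1 for δ ≤ 2

We start with a density lemma for curved ridge functions.

**Lemma B.** *Let $\phi(y,\omega)$ be real analytic near the origin, with $y\in\mathbb R^m$ and $m\ge2$. Suppose that at the origin $d_y\phi\ne0$, and that $d_y\phi$ and the $d_y\partial_{\omega_i}\phi$ span $\mathbb R^m$. Then, for a closed ball $B$ around $0$, the polynomials in the individual functions $\phi(\cdot,\omega)$ span a dense subspace of $C(B)$.*

*Proof.* Keep $m-1$ of the parameters, so that the differentials above form a basis, and set the others to zero. Adding a function of $\omega$ to $\phi$ changes neither the hypothesis nor the span. We may therefore assume $\phi(0,\omega)=\|\omega\|^2$.

*Coordinates.* The functions $s=\phi$, $z=\nabla_\omega\phi$ and $\omega$ are analytic coordinates near the origin. In them, the derivative with respect to $\omega_i$ at fixed $y$ is

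$$D_i=z_i\partial_s+L_i,\qquad L_i=\partial_{\omega_i}+\sum_jA_{ij}(s,z,\omega)\,\partial_{z_j},$$

where $A_{ij}=\partial_{\omega_i}\partial_{\omega_j}\phi$. Choose $\rho>0$ such that $y(s,z,\omega)$ and the $A_{ij}$ are holomorphic near the closed polydisc of radius $2\rho$. Define

$$\Delta_i\Psi=\frac{\Psi(z_1,\dots,z_i,0,\dots,0)-\Psi(z_1,\dots,z_{i-1},0,\dots,0)}{z_i},$$

so that $\sum_iz_i\Delta_i\Psi=\Psi-\Psi|_{z=0}$. For a tuple $u=(u_i)$, put $(\mathcal Lu)_i=\Delta_i\sum_jL_ju_j$. Let $\|\cdot\|_t$ be the supremum over the polydisc of radius $t$ in $(z,\omega)$. The Cauchy estimates and the Schwarz lemma give a constant $C$ with

$$\|\mathcal Lu\|_{t'}\le\frac{C}{t-t'}\|u\|_t\qquad(\rho\le t'<t\le2\rho,\ |s|\le\rho). \tag{6}$$

Set $\tau=\min(\rho,\rho/(4eC))$. Choose $\varepsilon>0$ and then $B$ so small that, with $s_0=\varepsilon^2/2$, all $y\in B$ and $\|\omega\|\le\varepsilon$ satisfy

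$$|s|<\tau,\qquad|z_i|,|\omega_i|<\rho,\qquad\big|\phi(y,\omega)-\|\omega\|^2\big|<s_0.$$

Then $\phi<s_0$ at $\omega=0$, and $\phi>s_0$ for $\|\omega\|=\varepsilon$.

*A Cauchy problem.* Let $p$ be any polynomial and $\Phi=(s_0-s)\,p(y)$. We solve

$$\partial_su_i=\Delta_i\Phi-(\mathcal Lu)_i,\qquad u|_{s=s_0}=0,$$

by the series $u=\sum_ju^{(j)}$, where $u_i^{(0)}=\int_{s_0}^s\Delta_i\Phi$ and $u^{(j+1)}=-\int_{s_0}^s\mathcal Lu^{(j)}$. Applying (6) $j$ times, with radii decreasing by $\rho/j$, gives

$$\|u^{(j)}\|_\rho\le M\Big(\frac{Cj}{\rho}\Big)^j\frac{|s-s_0|^j}{j!}\le M2^{-j}\qquad(|s|\le\tau),$$

where only $M$ depends on $p$. So $u$ is holomorphic on a domain independent of $p$, and it is real at real points. With $\Psi=\Phi-\sum_jL_ju_j$ we have $\partial_su_i=\Delta_i\Psi$, and therefore

$$\sum_iD_iu_i=\Phi-\Psi_0(s,\omega),\qquad\Psi_0=\Psi|_{z=0}. \tag{7}$$

*Integration.* At $s=s_0$ both $u$ and $\Phi$ vanish, and hence so do $\Psi$ and $\partial_su$. Redefine $u$, $\Phi$ and $\Psi_0$ to be zero for $s>s_0$. Then $u$ is $C^1$, $\Psi_0$ is continuous, and (7) still holds. For fixed $y\in B$, its left side is the divergence in $\omega$ of a field that vanishes near $\|\omega\|=\varepsilon$. Thus

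$$p(y)V(y)=\int_{\|\omega\|\le\varepsilon}\Psi_0(\phi(y,\omega),\omega)\,d\omega,\qquad V(y)=\int_{\|\omega\|\le\varepsilon}(s_0-\phi(y,\omega))_+\,d\omega.$$

By Riemann sums and the Weierstrass theorem, $pV$ lies in the closed span. Since $V$ is continuous and positive, the functions $pV$ are dense in $C(B)$. ∎

From now on $m=3n-6$. Every configuration is congruent to one in the linear *slice*

$$Y=\{X:\ x_1=0,\ x_2\in\mathbb Re_1,\ x_3\in\mathbb Re_1+\mathbb Re_2\}\cong\mathbb R^m.$$

An infinitesimal motion is *trivial* if $\dot x_a=Ax_a+t$ with $A$ skew-symmetric. If $x_1,x_2,x_3$ are not collinear, the trivial motions form a six-dimensional space, which at points of $Y$ is complementary to $Y$.

**Lemma C.** *Let $(G,X_0)$ have distinct edge lengths and non-collinear $x_1,x_2,x_3$. Let $\xi_0,\dots,\xi_k\in\mathbb R^n_0$ with $X_0\xi_0\ne0$. Suppose that at $X_0$ only trivial motions preserve, to first order, all the functions*

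$$\ell_e\quad(e\in E),\qquad X\xi_i\cdot X\eta\quad(0\le i\le k,\ \eta\in\mathbb R^n_0). \tag{8}$$

*Then, on a compact neighborhood $\mathcal U$ of $X_0$, $\mathcal F_k$ approximates every continuous invariant map to $\mathbb R^n$.*

*Proof.* We may assume $X_0\in Y$. On $Y$, consider

$$\phi=\sum_ew_e\ell_e+\sum_i\|X(\xi_i+\eta_i)\|^2,\qquad\omega=(w,\eta_0,\dots,\eta_k).$$

At $\omega=0$ its parameter derivatives span the functions (8), whose differentials span the dual of $Y$. Also $d_y\phi\neq0$, because $\phi(\cdot,0)$ is a quadratic form that is positive at $X_0$. By (4), polynomials in $\phi(\cdot,\omega)$ lie in $\mathcal P_k(G)$. Lemma B shows that $\mathcal P_k(G)$ is dense in $C(B)$ for a ball $B\subset Y$ around $X_0$.

A small $\mathcal U$ can be moved continuously into $B$ by isometries. Continuous invariant functions on $\mathcal U$ factor through this map and extend to $B$ by Tietze's theorem. Lemma 1.2 completes the proof. ∎

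Next, we construct $\xi_0$ from a planar framework. For $P=(p_a)\in\mathbb R^{2\times n}$, a *flex* is a motion $\dot P$ with $p_e\cdot\dot p_e=0$ for all edges. An *affine dependency* is a vector $\xi\in\mathbb R^n_0$ with $P\xi=0$.

**Lemma D.** *If $\delta(G)\le2$ and $P$ is generic, there is an affine dependency $\xi\ne0$ such that every flex with $\dot P\xi=0$ is trivial.*

*Proof.* Nonzero affine dependencies exist since $n\ge4$. This settles $\delta=0$. Each dependency defines a linear map $M_\xi:\dot P\mapsto\dot P\xi$ from the $\delta$-dimensional space of flexes modulo trivial motions to $\mathbb R^2$. We need one of these maps to be injective.

A vector in $\mathbb R^n$ is orthogonal to all affine dependencies exactly if its entries are an affine function of the $p_a$. So a flex in all the kernels has the form $\dot p_a=Sp_a+t$. The quadratic form $p^\top Sp$ then vanishes on all edge vectors. There are at least three, and by genericity no two are parallel. Hence $S$ is skew-symmetric, and the $M_\xi$ have no common kernel. This settles $\delta=1$.

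Let $\delta=2$ and suppose that all $M_\xi$ are singular. A linear space of singular $2\times2$ matrices has a common kernel or a common image line, since two rank-one matrices with different kernels and different images have an invertible sum. We are in the second case. Rotate the plane so that the common line is the second axis. The first coordinate of every flex is then affine in $p_a$. Subtracting a unique trivial motion, we normalize each flex to

$$\dot p_a^{(1)}=\alpha\,p_a^{(1)}\ \text{ for all }a,\qquad\dot p_1^{(2)}=0.$$

The normalized flexes form a two-dimensional space, and they satisfy

$$\alpha\,\big(p_e^{(1)}\big)^2+p_e^{(2)}\dot p_e^{(2)}=0\qquad(e\in E).$$

Some nonzero normalized flex has $\alpha=0$. Since $G$ is connected, there must be an edge $e_0$ with $p^{(2)}_{e_0}=0$. It is unique, as no two edges are parallel. The constraint at $e_0$ forces $\alpha=0$ for every normalized flex. So $\dot p^{(2)}$ is always constant on the at most two components of $G-e_0$. This leaves at most one dimension, a contradiction. ∎

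*Proof of Theorem 1.1.* Take $P$ and $\xi$ from Lemma D. Append to $P$ a third row whose inner product with $\xi$ is $1$. This gives a non-collinear configuration $X$ with $X\xi=e_3$. Let $\dot X$ preserve (8) for $k=0$ and $\xi_0=\xi$. Then

$$\dot X\xi\cdot X\eta+e_3\cdot\dot X\eta=0\qquad(\eta\in\mathbb R^n_0). \tag{9}$$

Choosing $\eta=\xi$ gives $\dot X\xi\perp e_3$. We can thus subtract an infinitesimal rotation to obtain $\dot X\xi=0$. Now (9) says that the third row of $\dot X$ is constant. The first two rows therefore form a flex with $\dot P\xi=0$, so $\dot X$ is trivial.

The Jacobian of (8) thus has rank $m$ at one configuration, and hence rank at least $m$ outside a proper algebraic subset. The other hypotheses of Lemma C also hold outside such a subset. Lemma C proves the claim. ∎

For Corollary 1, we also require $X_0$ to be non-planar. For each $a$, three of the vectors $x_c-x_a$ then form a basis near $X_0$. The coefficients of an equivariant field in this basis are continuous and invariant, so Lemma C approximates them. ∎

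## C Proof of Theorem 1 and Corollary 1 for δ ≥ 3

We restrict all functions to the slice $Y$, with coordinates $y\in\mathbb R^m$. Let $Q$ be the span of $1$ and all $\ell_{ab}$. We construct a differential operator that annihilates $qf$, in the sense of distributions, for all $q\in Q$ and $f\in\mathcal P_0(G)$.

**Counting functions.** Write $\ell^\beta=\prod_{e\in E}\ell_e^{\beta_e}$ and

$$V_N=\operatorname{span}\{\ell^\beta\|X\xi\|^{2j}:\ |\beta|+j\le N,\ \xi\in\mathbb R^n_0\}.$$

By (4), each generator is a multiple of the average of $\ell^\beta(r\cdot X\xi)^{2j}$. We have $\ell_e=\lambda_e+(r\cdot x_e)^2$, where $\lambda_e$ is the squared length of the projection of $x_e$ onto $r^\perp$. So the integrand is a polynomial of degree at most $N$ in the $\lambda_e$ and at most $2N$ in the $n-1$ heights $r\cdot(x_a-x_1)$.

By the Jacobian criterion, the squared edge lengths of planar placements generate a graded algebra of dimension $\operatorname{rk}(G)$. Modulo its relations, the polynomials of degree at most $N$ in these generators therefore span a space of dimension $O(N^{\operatorname{rk}(G)})$. The $\lambda_e$ satisfy these relations for every $(X,r)$. Hence

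$$\dim V_N=O\big(N^{\operatorname{rk}(G)+n-1}\big)=O\big(N^{m+2-\delta(G)}\big)=O(N^{m-1}).$$

**Counting operators.** We look for $D=\sum_{|\alpha|\le N}c_\alpha(y)\partial^\alpha$ with

$$D(qv)=0\qquad(q\in Q,\ v\in V_N). \tag{10}$$

These are $O(N^{m-1})$ homogeneous linear equations over the field $\mathbb R(y)$ in $\binom{N+m}{m}$ unknowns. For large $N$ they have a nonzero solution. We fix one and clear denominators, so that the $c_\alpha$ are polynomials.

**Passing to all degrees.** Let $v$ be a polynomial of any degree in the $\ell_e$ and one function $\|X\xi\|^2$, and fix $y_0\in Y$. Expand $v$ in the differences between these functions and their values at $y_0$. The terms of degree at most $N$ lie in $V_N$. The others vanish to order greater than $N$ at $y_0$. So $D(qv)(y_0)=0$, and (10) holds for all $v\in V_\infty=\bigcup_jV_j$.

Every polynomial in the $r\cdot x_e$ is a linear combination of powers of linear forms $r\cdot X\xi$. By (4), a polynomial $g$ in (3) with $k=0$ thus gives an element of $V_\infty$. Let $\chi$ be smooth and compactly supported in the part of $Y$ with distinct atoms, and let $D^\top$ be the formal adjoint of $D$. Integration by parts and the Weierstrass theorem give

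$$\int_Yqf\,D^\top\chi\,dy=0\qquad(q\in Q,\ f\in\mathcal P_0(G)). \tag{11}$$

**The target.** Let $\mathcal A$ be the algebra generated by the power sums $\sum_{a<b}\ell_{ab}^j$. Every $\ell_{ab}$ is algebraic over $\mathcal A$, and the coordinates $y$ are algebraic over the $\ell_{ab}$. So $m$ of the power sums are algebraically independent. They form local coordinates at some point where a coefficient of $D$ is nonzero. Polynomials in them realize every $N$-jet at this point. Hence $D$ does not annihilate some homogeneous element of $\mathcal A$. Its degree is positive, since $D1=0$.

Let $\mathcal E$ be the Euler operator, which multiplies a homogeneous polynomial by its degree. The kernels of $D$ and $D\mathcal E$ are then proper subspaces of $\mathcal A$. There are finitely many graphs on $n$ vertices, so one $f^*\in\mathcal A$ avoids these kernels for all graphs with $\delta\ge3$.

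Let $\mathcal O$ be a nonempty open set of configurations. The points of $Y$ congruent to a point of $\mathcal O$ form a nonempty open set. Since $Df^*$ is a nonzero polynomial, some $\chi$ supported there has $\int\chi\,Df^*\neq0$. By (11) and invariance, every $f\in\mathcal P_0(G)$ satisfies

$$\sup_{\mathcal O}|f-f^*|\ \ge\ \frac{\big|\int\chi\,Df^*\big|}{\|D^\top\chi\|_{L^1}}>0.$$

This proves Theorem 1.2.

For Corollary 1, consider the virial $\sum_ah_a\cdot(x_a-\bar x)$, where $\bar x$ is the centroid. For (5) it is a sum of products $qf$ as in (11). For $h=-\nabla f^*$ it equals $-\mathcal Ef^*$. Since $D\mathcal Ef^*\ne0$, the same estimate bounds the error in the virial away from zero. ∎

## D Proof of Theorem 2

Fix a compact set $K$ of inputs. Call a run on $(G,X,a)$ *informative* if every run with the same record on some $(G',X',a')$, with $(G',X')\in K$, satisfies the following after a relabeling: $a'=a$, $G'\supseteq G$, and $X'$ is congruent to $X$.

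**Lemma E.** *Suppose that for every $(G,X)\in K$ and every $a$, some walk gives informative runs for a set of directions of positive measure. Then $\mathcal F_k$ is universal on $K$.*

*Proof.* Let $\bar K$ be the compact metrizable space of triples $(G,X,a)$ from $K$, modulo relabelings and isometries. The targets are the elements of $C(\bar K)$. If $\mathcal F_k$ is not dense, a nonzero signed measure $\mu$ on $\bar K$ annihilates it. Let $M$ be the largest number such that the restriction of $\mu$ to inputs with $M$ edges is nonzero. We discard from $K$ all inputs with more edges.

By Lemma A, $\int Wg\,d\mu=0$ for all continuous $g$. This functional is integration against a finite signed measure on records, so it also vanishes for all bounded Borel $g$.

Call a record *decisive* if it arises from exactly one point of $\bar K$. The records arising from two points at distance at least $1/j$ form a compact set for each $j$, so the decisive records form a Borel set $\Omega$. Put $w=W1_\Omega$. For a closed set $C\subset\bar K$, let $g$ be the indicator of the decisive records arising from $C$. Then $g$ is Borel and $Wg=1_Cw$. Thus $\int_Cw\,d\mu=0$ for all closed $C$, and $w\mu=0$.

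An informative run on an input with $M$ edges has a decisive record, since $G'\supseteq G$ now implies $G'=G$. So $w>0$ on these inputs, which contradicts the choice of $M$. ∎

We apply this lemma with $k=0$. Take a tour at $a$ and a direction $r$ such that the projection is globally rigid and the heights $r\cdot x_b$ are distinct. The second condition excludes only a null set.

Consider another run with the same record. The partial sums of the recorded height steps are the heights of the visited atoms relative to the first. They take $n$ distinct values. The other walk therefore visits all $n$ atoms, these have distinct heights, and it returns to an atom exactly when our tour does. After a relabeling the two walks coincide. So $a'=a$ and $G'\supseteq G$, and the height differences and the lengths of the edges of $G$ agree.

The two projections then have equal edge lengths on $G$, and are congruent by global rigidity. Together with the heights, this shows that all distances in $X$ and $X'$ agree. The run is informative. ∎

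## E Proof of Corollary 2

Order the atoms so that every initial segment is connected in the bond graph.

**Part 1.** Let $c\ge2d$. Each atom after the second is within the cutoff of both ends of an earlier bond. Together with the first bond, this gives $2n-3$ edges that satisfy Laman's count, so $\delta=0$. The cutoff graph is locally constant unless some distance equals $c$, and Theorem 1.1 applies. If $c<2d$, nearly straight five-atom chains with a fixed spacing in $(c/2,d)$, and all configurations near them, have a path as their cutoff graph. It has $\delta=3$, and Theorem 1.2 applies.

**Part 2.** Let $c\ge3d$. Pair each molecule in the given compact set with all graphs whose edges have length at most $c$ and whose non-edges have length at least $c$. In a bent molecule, atoms at most three bonds apart have distance less than $3d$, so they are adjacent in each such graph. We obtain a compact set of inputs that contains the cutoff graphs.

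We now use trilateration [24]. Each atom after the third is bonded to an earlier atom, which lies on a two-bond path of earlier atoms. The new atom is adjacent to all three atoms of this path. These are not collinear, and neither are their projections for almost every $r$. The first three atoms form a triangle, and a point in the plane is determined by its distances to three non-collinear points. So almost every projection is globally rigid, and Theorem 2 applies.

Now let $c<3d$. Take a nearly straight six-atom chain with bond vectors $v_1,\dots,v_5$ of length $d$, such that

$$t=\operatorname{sgn}\det(v_1,v_2,v_3)\cdot\operatorname{sgn}\det(v_3,v_4,v_5)$$

is nonzero. The isometries that fix the line through $x_3,x_4$ pointwise form a group $\mathrm O(2)$. Apply two independent uniform elements of this group, one to $(x_1,x_2)$ and one to $(x_5,x_6)$. If the chain is straight enough, these two pairs are always more than $c$ apart. The cutoff graph is then constant and has no edge between them. The function $t$ is invariant under isometries and under reversal of the chain, so it defines a target.

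Fix $r$ and reflect $x_1,x_2$ in a plane that contains the line and is parallel to $r$. This preserves the distribution, all edge lengths and all heights, and it changes the sign of $t$. By (3) and Fubini's theorem, $\mathbb E[tf]=0$ for every $f\in\mathcal P_0(G)$. Hence $\mathbb E(f-t)^2=1+\mathbb Ef^2\ge1$. ∎

## F Proof of Theorem 3

**Part 1.** Let $X_0$ be non-planar, with distinct edge lengths and non-collinear $x_1,x_2,x_3$. Rotate it so that no edge is orthogonal to $e_3$. Choose $\xi_0,\xi_1\in\mathbb R^n_0$ with $X_0\xi_0=e_1$ and $X_0\xi_1=e_2$.

A motion preserving (8) preserves the inner products of $X\xi_0$ and $X\xi_1$. Subtracting an infinitesimal rotation, we may therefore assume $\dot X\xi_0=\dot X\xi_1=0$. As in (9), the first two rows of $\dot X$ are then constant. The edge constraints become $(e_3\cdot x_e)(e_3\cdot\dot x_e)=0$, so the third row is constant too. Lemma C applies with $k=1$.

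**Part 2.** We apply Lemma E with $k=2$, using the same tour at $a$ in all three segments. Let $L$ bound the diameters of the configurations in $K$. Choose $r_1$ parallel to no edge and such that the heights $r_1\cdot x_b$ are distinct, with smallest gap $\kappa$. Choose $r_0,r_2$ with

$$0<2L\|r_i-r_1\|<\kappa\qquad(i=0,2).$$

Project onto $r_1^\perp$ and measure angles from the projection of $r_0$. Let $\varphi_e$ be the angle of $x_e$ and $\gamma$ that of $r_2$. Excluding a null set of $(r_0,r_2)$, we may assume

$$\varphi_e,\quad\gamma,\quad\varphi_e+\varphi_{e'}-\gamma\ \notin\ \pi\mathbb Z\qquad(e,e'\in E). \tag{12}$$

The remaining triples of directions have positive measure. We show that their runs are informative.

Consider another run with the same record, marked by primes. As in App. D, a relabeling makes its middle segment equal to our tour. Then $G'\supseteq G$ and the edge lengths on $G$ agree. After translating so that $x_a=x'_a=0$, we have $r_1'\cdot x_b'=r_1\cdot x_b$ for all $b$.

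The primed segment $0$ ends at $a$ and the primed segment $2$ starts at $a$. So if $b$ and $b'$ occupy the same position in segment $i\in\{0,2\}$ of the two walks, then $r_i'\cdot x'_{b'}=r_i\cdot x_b$. The record also gives $\|r_i'-r_1'\|=\|r_i-r_1\|$. Hence

$$|r_1\cdot x_{b'}-r_1\cdot x_b|=|r_1'\cdot x'_{b'}-r_1\cdot x_b|\le2L\|r_i-r_1\|<\kappa,$$

and $b'=b$. The walks thus coincide, $a'=a$, and $r_i'\cdot x_e'=r_i\cdot x_e$ for all $i$ and all $e\in E$.

Apply an orthogonal map to the primed run so that $r_0'=r_0$ and $r_1'=r_1$. The projections of $x_e$ and $x_e'$ have the same nonzero length, and so do those of $r_2$ and $r_2'$. Therefore

$$\cos\varphi'_e=\cos\varphi_e,\qquad\cos(\varphi_e'-\gamma')=\cos(\varphi_e-\gamma).$$

The first equation gives $\varphi'_e=\pm\varphi_e$. If the sign were positive for an edge $e$ and negative for an edge $e'$, the second would give, modulo $2\pi$,

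$$\gamma'\in\{\gamma,\ 2\varphi_e-\gamma\}\cap\{-\gamma,\ \gamma-2\varphi_{e'}\}.$$

This intersection is empty by (12). So all signs agree, and the edge vectors of $X'$ equal those of $X$ up to one common reflection. Since $G$ is connected, $X'$ is congruent to $X$.

**Part 3.** Fix $x_1=0$ and give the path the edge vectors $2^ju_j$, where $u_1,\dots,u_6\in S^2$ are independent and uniform. The atoms are always distinct, and these inputs form a compact set. The edge lengths determine the labeling of the path, so

$$t=\det(u_1,u_2,u_3)\,\det(u_4,u_5,u_6)$$

defines a target. Fix $r_0,r_1$ and reflect $u_1,u_2,u_3$ in a plane containing both directions. This preserves the distribution and all arguments of $g$ in (3), and it changes the sign of $t$. Hence $\mathbb E[tf]=0$ and $\mathbb E(f-t)^2\ge\mathbb Et^2>0$ for every $f\in\mathcal P_1(G)$. ∎
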